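# SHARP DEPENDENCE ON THE CONDITION NUMBER IN ESTIMATING THE INVERSE OF A BANDED COVARIANCE OR PRECISION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a $p\times p$ Gaussian covariance or precision matrix has bandwidth $K\ge2$ and spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, with $\kappa\ge4$. We prove that, up to absolute constants, the minimax operator-norm rate for estimating its inverse from $n$ observations is
$$\sqrt\kappa\,\min\Big\{1,\sqrt{\big(\min\{p,K\sqrt\kappa\}+\log p\big)/n}\Big\}.$$
When the inner square root is below a small constant, the rate is attained without knowledge of $\kappa$. A smooth taper does this for banded covariance matrices, and the banded Cholesky estimator does it for banded precision matrices. The usual covariance estimators are suboptimal in relative error. For large $n$ and $p$, and with any choice of bandwidth, banding replaces $K\sqrt\kappa$ by $K\kappa^2$ and linear tapering replaces it by $K\kappa^{2/3}$. The restriction $K\ge2$ is needed, since a tridiagonal precision matrix can be inverted with a normalized operator-norm error that does not depend on $\kappa$.

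**Key words and phrases:** Banding, Cholesky decomposition, condition number, minimax lower bound, precision matrix, tapering.

## 1. Introduction

Zhu et al. [2025] select the bandwidth of a large covariance or precision matrix by a ridge-ratio criterion. In their supplement they insert it into banding, tapering and Cholesky estimators. Two of their parameter spaces are
$$\mathcal U_B(\varepsilon_0,K)=\{A=A^\top:\ a_{ij}=0\text{ for }|i-j|>K,\ \ \varepsilon_0 I\preceq A\preceq\varepsilon_0^{-1}I\}$$
and $\mathcal U_B^{-1}(\varepsilon_0,K)$, the set of inverses of these matrices. They define the second space by bandedness of the Cholesky factor, which is equivalent. They treat $\varepsilon_0$ as a constant and observe that the lower eigenvalue bound can be dropped when tapering is used to estimate $\Sigma$. They also set aside the inverse of the banded sample covariance matrix as ill-defined for $p>n$. We ask how well the inverse of the banded matrix can be estimated as $\varepsilon_0$ varies, and whether the true bandwidth is the right tuning parameter for that purpose.

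For fixed $\varepsilon_0$, the theory is well developed. Cai et al. [2010] and Xiao and Bunea [2014] bound the stochastic errors of tapering and banding by $\{(K+\log p)/n\}^{1/2}$. Hu and Negahban [2017] and Liu and Ren [2020] treat precision matrices, and Huang et al. [2026] give adaptive bandwidth rules. These results do not determine the dependence on the condition number $\kappa=\varepsilon_0^{-2}$, and the usual perturbation argument for an inverse multiplies the normalized error by $\kappa$. Chen and Sanz-Alonso [2024] allow growing condition numbers when estimating a nearly banded precision matrix itself. In approximation theory, the inverse of a band matrix decays on the length scale $K\sqrt\kappa$ [Demko et al., 1984]; see also Bickel and Lindner [2012]. We know of no statistical lower bound that involves this scale.

We show that $K\sqrt\kappa$ is exactly the effective bandwidth of the statistical problem, with no extra logarithmic factor. The necessary loss is therefore a factor $\kappa^{1/4}$ on the term $\sqrt{K/n}$, and nothing on the term $\sqrt{\log p/n}$. We also find the exact powers of $\kappa$ lost in relative error by banding and by linear tapering.

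Some tools are borrowed. Lemma 3.1 is a version of the IMS localization estimate [Cycon et al., 1987]. Flat-top windows come from spectral estimation [Politis and Romano, 1995], where smooth tapering is a classical remedy for leakage [Dahlhaus, 1988]. The adaptive rule follows Lepskii [1991].

Section 2 states the results, and Section 3 proves them.

## 2. Estimation of the Inverse of a Banded Matrix

This section gives a lower bound for all estimators and then compares specific estimators with it. Throughout, $\mathbf X_1,\dots,\mathbf X_n$ are independent $N(0,\Sigma)$ vectors, $\Omega=\Sigma^{-1}$ and $S_n=n^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$. An unknown mean costs one observation. We assume $1\le K<p$ and $0<\varepsilon_0\le1/2$, and put
$$\kappa=\varepsilon_0^{-2},\qquad K_*=\min\{p,\lceil K\sqrt\kappa\rceil\},\qquad \delta(x)=\sqrt{\frac{x+\log p}{n}}.$$
The letters $c$ and $C$ denote positive absolute constants.

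Besides the operator norm $\|\cdot\|$, we use the relative error
$$\rho(\hat A,A)=\|A^{-1/2}(\hat A-A)A^{-1/2}\|.$$
For symmetric $\hat A$,
$$\|\hat A-A\|\le\|A\|\,\rho(\hat A,A),\qquad \rho(\hat A^{-1},A^{-1})\le2\rho(\hat A,A)\ \text{ if }\rho(\hat A,A)\le\tfrac12. \tag{2.1}$$
Thus a small relative error controls a matrix and its inverse together.

### 2.1 A Lower Bound for All Estimators

**Theorem 2.1.** *Let $K\ge2$. Consider either the model $\Sigma=A$ or the model $\Omega=A$, with $A\in\mathcal U_B(\varepsilon_0,K)$. In each model, every estimator $\hat M$ satisfies*
$$\sup_{A}P\Big(\|\hat M-A^{-1}\|\ge c\sqrt\kappa\,\min\{1,\delta(K_*)\}\Big)\ge\frac14 .$$

**Remark 2.1.** The estimator may know $K$ and $\varepsilon_0$. By (2.1), the bound $c\min\{1,\delta(K_*)\}$ also holds for the relative error of estimating $A$ or $A^{-1}$. Theorems 2.3 and 2.4 match the bound when $\delta(K_*)\le c$, and the estimator $\hat M=0$ matches it otherwise. In particular, once $\kappa\ge(p/K)^2$, bandedness gives no improvement over the unstructured rate. The lower eigenvalue bound therefore cannot be dropped when the target is the inverse.

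### 2.2 Regularized Covariance Matrix

For an even function $g$ on $\mathbb Z$, write $g\circ M=(g(i-j)m_{ij})_{p\times p}$. The symbol $*$ denotes convolution on $\mathbb Z$.

#### 2.2.1 Banding and Linear Tapering

The banding estimator $B_k(S_n)$ of Bickel and Levina [2008] has weights $\mathrm I\{|s|\le k\}$. The tapering estimator of Cai et al. [2010] is $\omega_k\circ S_n$, where
$$\omega_k(s)=\min\{1,(2-|s|/k)_+\}.$$

**Theorem 2.2.** *(i) Let $p\ge16K$. There is a $\Sigma\in\mathcal U_B(\varepsilon_0,K)$ for which, with probability at least $1-Cp(e^{-cn}+e^{-cp})$,*
$$\inf_{k\ge0}\rho(B_k(S_n),\Sigma)\ge c\min\Big\{1,\sqrt{\min\{p,K\kappa^{2}\}/n}\Big\},$$
$$\inf_{k\ge1}\rho(\omega_k\circ S_n,\Sigma)\ge c\min\Big\{1,\sqrt{\min\{p,K\kappa^{2/3}\}/n}\Big\},$$
*where $k$ ranges over integers.*

*(ii) For every $\Sigma\in\mathcal U_B(\varepsilon_0,K)$, the following hold with probability at least $1-p^{-2}$. If $\delta(K)\le1$, then $\rho(B_K(S_n),\Sigma)\le C\kappa\,\delta(K)$. If $k=\lceil K\kappa^{2/3}\rceil$ and $\delta(k)\le1$, then $\rho(\omega_k\circ S_n,\Sigma)\le C\kappa^{1/3}\delta(K)$.*

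**Remark 2.2.** Part (i) holds simultaneously in $k$, so no data-driven or oracle bandwidth can avoid it. Part (ii) shows that its powers of $\kappa$ are exact when $\log p\le K$, $p\ge K\kappa^2$ and $n\ge CK\kappa^2$.

#### 2.2.2 Smooth Tapering

The loss in Theorem 2.2 comes from the jump or the corners in the weights. To remove them, define
$$\tau_\ell(s)=\ell^{-2}(\ell-|s|)_+,\qquad \hat\Sigma_\ell=(\tau_\ell*\omega_{2\ell})\circ S_n .$$
These weights equal one for $|s|\le\ell$ and vanish for $|s|\ge5\ell$.

To choose $\ell$, let $C_0\ge1$ be the absolute constant of the next theorem. Put $x_\ell=C_0\delta(\ell)$ and $\mathcal G=\{1\le\ell\le p:x_\ell\le1/2\}$. Let $\hat\ell$ be the smallest $\ell\in\mathcal G$ such that
$$\pm(\hat\Sigma_\ell-\hat\Sigma_{\ell'})\preceq4x_{\ell'}\hat\Sigma_{\ell'}\quad\text{for all }\ell'\in\mathcal G\text{ with }\ell'\ge\ell, \tag{2.2}$$
and set $\hat\ell=p$ if there is none. This rule uses neither $K$ nor $\varepsilon_0$.

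**Theorem 2.3.** *Let $\Sigma\in\mathcal U_B(\varepsilon_0,K)$. With probability at least $1-p^{-2}$,*
$$\rho(\hat\Sigma_\ell,\Sigma)\le C_0\delta(\ell)\quad\text{for all }K_*\le\ell\le p\text{ with }\delta(\ell)\le1 .$$
*If $C_0\delta(K_*)\le1/14$, then on the same event $\hat\Sigma_{\hat\ell}$ is positive definite, and*
$$\rho(\hat\Sigma_{\hat\ell},\Sigma)\le7C_0\delta(K_*),\qquad \|\hat\Sigma_{\hat\ell}^{-1}-\Omega\|\le14C_0\|\Omega\|\,\delta(K_*).$$

**Remark 2.3.** At $\ell=K_*$ the estimator keeps sample covariances out to about $\sqrt\kappa$ times the true bandwidth, although their population values are known to be zero. Their noise cancels the noise inside the band along eigenvectors with small eigenvalues. For $K\ge2$, $\log p\le K$ and $p\ge K\kappa^2$, the sample sizes needed for a small constant relative error have the following orders.

| Estimator | Sample size |
|---|---|
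| Banding, best bandwidth | $K\kappa^{2}$ |
| Linear tapering, best bandwidth | $K\kappa^{2/3}$ |
| Smooth tapering, and the minimax value | $K\kappa^{1/2}$ |

### 2.3 Regularized Precision Matrix

Write $\Omega=T^\top D^{-1}T$, where $T$ is unit lower triangular and $D=\mathrm{diag}(d_j)$. Regress each coordinate $j$ on its closest predecessors $N_j=\{j-k,\dots,j-1\}\cap[1,p]$ by least squares. Let $\hat T$ be unit lower triangular with the negatives of the fitted coefficients below the diagonal, and let $\hat d_j$ be the residual sum of squares divided by $n$. The estimator of Bickel and Levina [2008] is $\hat\Omega_k=\hat T^\top\hat D^{-1}\hat T$.

**Theorem 2.4.** *Let $\Sigma\in\mathcal U_B^{-1}(\varepsilon_0,K)$. The following hold with probability at least $1-p^{-2}$.*

*(i) For all $K\le k\le p$ with $\delta(k)\le c$, we have $\|\hat\Omega_k-\Omega\|\le C\|\Omega\|\,\delta(k)$.*

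*(ii) If $\delta(K_*)\le c$, then for all $K\le k\le K_*$,*
$$\rho(\hat\Omega_k,\Omega)\le C\delta(K_*),\qquad\|\hat\Omega_k^{-1}-\Sigma\|\le C\|\Sigma\|\,\delta(K_*).$$

**Remark 2.4.** On the precision side, any selected bandwidth between $K$ and $K_*$ is therefore optimal for inversion. Part (i) shows that the normalized operator-norm error for the banded matrix itself is free of $\kappa$. It can also replace Theorem S1.3 of Zhu et al. [2025] on the event that the bandwidth is selected correctly. The rate printed there is $o(n^{-1/2})$ when $\beta<2$, $K$ is bounded and $p$ is polynomial in $n$, which the last step of Section 3.1 rules out.

The last result shows that Theorem 2.1 does not extend to $K=1$.

**Theorem 2.5.** *If $\Omega$ is any positive definite tridiagonal matrix and $\delta(1)\le c$, then with probability at least $1-p^{-2}$,*
$$\|\hat\Omega_1^{-1}-\Sigma\|\le C\|\Sigma\|\,\delta(1).$$

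We do not determine the minimax rate for inverting a tridiagonal covariance matrix. Theorem 2.3 gives an upper bound in that case.

## 3. Proof of main results

We begin with three lemmas. For a finitely supported $h:\mathbb Z\to\mathbb R$, put $\nabla h(s)=h(s+1)-h(s)$ and
$$N(h)^2=\|h\|_2^2+\kappa\min\{\|h\|_2^2,\ 2K^2\|\nabla h\|_2^2\}.$$
For $s\in\mathbb Z$, let $H_s=\mathrm{diag}(h(1-s),\dots,h(p-s))$. We write $\|x\|_A^2=x^\top Ax$.

**Lemma 3.1.** *If $A\in\mathcal U_B(\varepsilon_0,K)$, then $\sum_{s\in\mathbb Z}\|H_sx\|_A^2\le N(h)^2\|x\|_A^2$ for all $x\in\mathbb R^p$.*

*Proof.* Define
$$f(\theta)=\sum_{j,l}x_jx_la_{jl}e^{i(j-l)\theta},\qquad \hat h(\theta)=\sum_sh(s)e^{is\theta}.$$
Comparing Fourier coefficients gives
$$\sum_s\|H_sx\|_A^2=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)|\hat h(\theta)|^2\,d\theta .$$
The function $f$ is an even trigonometric polynomial of degree at most $K$. It satisfies $f(0)=\|x\|_A^2$ and $0\le f\le\|x\|^2/\varepsilon_0\le\kappa f(0)$. Bernstein's inequality for trigonometric polynomials gives $|f''|\le K^2\kappa f(0)$. Since $f'(0)=0$, for $|\theta|\le\pi$ we obtain
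$$f(\theta)\le f(0)\big(1+\tfrac12\kappa K^2\theta^2\big)\le f(0)\big(1+2\kappa K^2|1-e^{i\theta}|^2\big).$$
Integrate this bound, or the bound $f\le\kappa f(0)$, against $|\hat h|^2$ and use Parseval's identity. □

**Lemma 3.2.** *For any positive definite $\Sigma$, there is an event $\mathcal E$ of probability at least $1-p^{-4}$ on which the following holds. For every $W\subset\{1,\dots,p\}$ that is a union of at most five intervals, and all $x,y$ supported on $W$,*
$$|x^\top(S_n-\Sigma)y|\le C\{\delta(|W|)+\delta(|W|)^2\}\|x\|_\Sigma\|y\|_\Sigma .$$

*Proof.* By Corollary 5.35 of Vershynin [2010], the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$. Apply this to the whitened coordinates in $W$, with $u^2=2\log(2p^{20})$. There are at most $(p+1)^{10}\le p^{16}$ such sets $W$. □

**Lemma 3.3.** *Let $\Sigma\in\mathcal U_B(\varepsilon_0,K)$ and $\delta(\ell)\le1$. Let $h_1,h_2$ be even functions, both supported in one union of at most five intervals containing at most $20\ell$ points. Then on $\mathcal E$,*
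$$\big\|\Sigma^{-1/2}\{(h_1*h_2)\circ(S_n-\Sigma)\}\Sigma^{-1/2}\big\|\le C\delta(\ell)N(h_1)N(h_2).$$

*Proof.* Let $H_s^{(1)}$ and $H_s^{(2)}$ be the diagonal matrices associated with $h_1$ and $h_2$. Since $(h_1*h_2)(i-j)=\sum_sh_1(i-s)h_2(j-s)$,
$$x^\top\{(h_1*h_2)\circ(S_n-\Sigma)\}y=\sum_s(H^{(1)}_sx)^\top(S_n-\Sigma)(H^{(2)}_sy).$$
By Lemma 3.2, the absolute value is at most $C\delta(\ell)\sum_s\|H_s^{(1)}x\|_\Sigma\|H_s^{(2)}y\|_\Sigma$. The Cauchy–Schwarz inequality and Lemma 3.1 finish the proof. □

We will use the elementary values
$$\|\tau_\ell\|_2^2\le\frac1\ell,\qquad\|\nabla\tau_\ell\|_2^2=\frac2{\ell^3},\qquad\|\omega_k\|_2^2\le4k,\qquad\|\nabla\omega_k\|_2^2=\frac2k. \tag{3.1}$$
We also use a standard fact about nets [Vershynin, 2010, Section 5.2.2]. The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points, and the norm of a matrix is at most twice the maximum of its bilinear form over two such nets.

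### 3.1 The Proof of Theorem 2.1

*Proof.* The construction carries one poorly conditioned direction across about $\sqrt\kappa$ cells. It then attaches $K-1$ unknown parameters to that direction in each cell.

*Step 1. The family.* Let $m=\min\{\lfloor p/K\rfloor,\lfloor\sqrt\kappa\rfloor\}$, so that $mK\ge K_*/4$. Divide the first $mK$ coordinates into $m$ consecutive cells of length $K$. Call the first coordinate of a cell its anchor and the others its satellites. On the remaining $p-mK$ coordinates, all the matrices $A_a$ below equal the identity.

Let $\Lambda$ be the graph Laplacian of the path on the $m$ anchors, and put $J=I+m^2\Lambda/8$. Then
$$J\mathbf 1=\mathbf 1,\qquad I\preceq J\preceq(1+m^2/2)I\preceq\tfrac34\kappa I .$$
The eigenvalues of $\Lambda$ are $4\sin^2(\pi j/(2m))\ge4j^2/m^2$ for $0\le j<m$. Its normalized cosine eigenvectors have entries bounded by $\sqrt{2/m}$. Hence
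$$(J^{-1})_{tt}\le\frac2m\sum_{j\ge0}\frac1{1+j^2/2}\le\frac7m. \tag{3.2}$$

Let $d=m(K-1)$ be the number of satellites. For $a\in\mathbb R^d$, let $F_a$ be the $m\times d$ matrix whose $j$th column has one possibly nonzero entry, $a_j$, in the row of the anchor of satellite $j$. Listing the anchors first, define
$$U_a=\begin{pmatrix}I&0\\-F_a^\top&I\end{pmatrix},\qquad A_a=U_a^\top\begin{pmatrix}J&0\\0&I\end{pmatrix}U_a=\begin{pmatrix}J+F_aF_a^\top&-F_a\\-F_a^\top&I\end{pmatrix}.$$
The matrix $F_aF_a^\top$ is diagonal, so $A_a$ has bandwidth at most $K$ in the original order. Take $a\in\{-\eta,\eta\}^d$, where
$$\eta^2=\min\Big\{\frac m{112n},\ \frac1{400(K-1)}\Big\}.$$
Then $\|F_a\|\le1/20$, so $\|U_a\|$ and $\|U_a^{-1}\|$ are at most $1.05$. Since $1.05^4<4/3$, the matrix $1.05^2\varepsilon_0A_a$ belongs to $\mathcal U_B(\varepsilon_0,K)$. It suffices to bound the error for $A_a^{-1}$ and then rescale.

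*Step 2. Divergences.* All $A_a$ have the same determinant, and $U_aU_{a'}^{-1}=U_{a-a'}$. Therefore
$$\mathrm{tr}(A_{a'}^{-1}A_a)-p=\mathrm{tr}(J^{-1}F_{a-a'}F_{a-a'}^\top),$$
which is symmetric in $a$ and $a'$. In both models, the Kullback–Leibler divergence of the samples is $n/2$ times this quantity. If $a$ and $a'$ differ in one sign, (3.2) bounds the divergence by $14n\eta^2/m\le1/8$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

*Step 3. Separation.* The anchor–satellite block of $A_a^{-1}$ is $J^{-1}F_a$, and $\mathbf 1^\top J^{-1}F_a=a^\top$. Let $\hat M_{12}$ be the same block of $\hat M$, and put $\hat a^\top=\mathbf 1^\top\hat M_{12}$. If $Q$ is the number of sign errors of $\hat a$, then
$$\|\hat M-A_a^{-1}\|\ge m^{-1/2}\|\hat a-a\|\ge\eta\sqrt{Q/m}.$$
Under the uniform prior on $a$, Step 2 shows that each sign is wrong with probability at least $3/8$. This is Assouad's argument [Tsybakov, 2009]. Since $Q\le d$, we get $P(Q\ge d/8)\ge1/4$. On that event the error is at least
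$$\eta\sqrt{(K-1)/8}\ge c\min\{1,\sqrt{K_*/n}\}.$$
After rescaling, this proves the theorem when $\log p\le K_*$.

*Step 4. The term $\log p$.* Otherwise $p\ge8$. Take $A_j=\varepsilon_0(I+\eta e_je_j^\top)$ for $1\le j\le p$, now with $\eta^2=\min\{1,\log p/n\}$. Their inverses are at mutual distance at least $\eta/(2\varepsilon_0)$. In either model, the divergence from the sample distribution under $\varepsilon_0I$ is at most $n\eta^2/4$. By Fano's inequality, any rule misidentifies $j$ with average probability at least
$$1-\frac{n\eta^2/4+\log2}{\log p}>\frac14 .$$
This gives the remaining bound. □

### 3.2 The Proof of Theorem 2.2

*Proof of (i).* Let $q$ be the largest odd integer not exceeding $K$, and let $\mathcal I$ be the set of odd $i\le p-q$. For $i\in\mathcal I$, set
$$X_i=\frac{Y_i+\sqrt\kappa Z_i}{\sqrt2},\qquad X_{i+q}=\frac{Y_i-\sqrt\kappa Z_i}{\sqrt2}.$$
Here all $Y_i$, $Z_i$ and the unpaired coordinates are independent standard normal variables. The covariance matrix $\Sigma$ has bandwidth $q$ and eigenvalues $1$ and $\kappa$. Thus $\varepsilon_0\Sigma$ is in the class, and the relative error is unaffected by this scaling.

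The vectors $v_i=(e_i+e_{i+q})/\sqrt2$ are orthonormal and satisfy $\Sigma v_i=v_i$. Let $g$ be the weight function of either estimator, and put $M_{ij}=v_i^\top(g\circ S_n)v_j$. Then
$$\rho(g\circ S_n,\Sigma)\ge\|M-I\|.$$
Let $\mathbf Y_j,\mathbf Z_j\in\mathbb R^n$ be the sample vectors. Call $j$ good if their $2\times2$ Gram matrix is at least $(n/2)I$. All $j\in\mathcal I$ are good with probability at least $1-Cpe^{-cn}$.

If $g(q)=0$ and $i$ is good, then
$$M_{ii}=\frac{\|\mathbf Y_i\|^2+\kappa\|\mathbf Z_i\|^2}{2n}\ge\frac54,$$
and the assertion follows. We may therefore assume $g(q)>0$.

For $j=i+l$ with $l>0$ even, direct expansion gives
$$4nM_{ij}=\mathbf Y_i^\top(\alpha_l\mathbf Y_j-\sqrt\kappa\gamma_l\mathbf Z_j)+\mathbf Z_i^\top(\kappa\beta_l\mathbf Z_j+\sqrt\kappa\gamma_l\mathbf Y_j),$$
where
$$\alpha_l=2g(l)+g(l+q)+g(l-q),\qquad\beta_l=2g(l)-g(l+q)-g(l-q),$$
and $\gamma_l=g(l+q)-g(l-q)$. For odd $i\le p/4$, define
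$$R_i=\sum_lM_{i,i+l}^2,\qquad V=\sum_l(\alpha_l^2+\kappa^2\beta_l^2),$$
both sums running over even $l$ with $0<l\le p/2$. Then $\|M-I\|^2\ge R_i$.

Condition on the pairs with index greater than $i$. Then $R_i$ is a nonnegative quadratic form in the standard Gaussian vector $(\mathbf Y_i,\mathbf Z_i)$. If those pairs are good, its mean is at least $V/(32n)$. Its second moment is at most three times its squared mean. The Paley–Zygmund inequality therefore gives $R_i\ge V/(64n)$ with conditional probability at least $1/12$.

Expose the pairs in decreasing order. The probability that all pairs are good and every $R_i$ is below $V/(64n)$ is at most $(11/12)^{\lfloor p/8\rfloor}$. The two families contain at most $2p$ distinct estimators. So, with the probability stated in the theorem,
$$\rho(g\circ S_n,\Sigma)^2\ge\frac V{64n}$$
simultaneously for all of them with $g(q)>0$. It remains to bound $V$.

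If $k>p/8$, then $\alpha_l\ge2$ for $l\le p/8$, so $V\ge4\lfloor p/16\rfloor\ge p/8$. Suppose now that $k\le p/8$.

For banding, $g(q)>0$ means $k\ge q$. We have $|\beta_l|=1$ at each of the $q$ even lags in $(k-q,k+q]$. Hence $V\ge q\kappa^2$.

For linear tapering, $g(q)>0$ means $2k>q$. At the lags $l=2k+2u$ with $0\le2u<q$,
$$|\beta_l|=\min\{1,(q-2u)/k\}\ge\frac{q-2u}{2k}.$$
Also $\alpha_l\ge2$ for $l\le k$. Since $1^2+3^2+\dots+q^2\ge q^3/6$,
$$V\ge4\lfloor k/2\rfloor+\frac{\kappa^2q^3}{24k^2}\ge\frac{q\kappa^{2/3}}{24}.$$
The last inequality uses the first term if $k\ge q\kappa^{2/3}$, and the second term otherwise. Since $q\ge K/2$, part (i) follows.

*Proof of (ii).* The bound for banding uses the block argument of Xiao and Bunea [2014]. With blocks of length $K$, the matrix $B_K(S_n)-\Sigma$ is block tridiagonal, so its norm is at most three times its largest block norm. On unit vectors, the bilinear form of a block equals $\mathrm{tr}\{P(S_n-\Sigma)\}$ for a matrix $P$ with $\|P\|_F\le1$. Bernstein's inequality for Gaussian quadratic forms bounds this by $C\|\Sigma\|(\sqrt{u/n}+u/n)$, with probability at least $1-2e^{-u}$. Take $u=C(K+\log p)$ and a union bound over blocks and nets. With probability at least $1-p^{-4}$,
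$$\|B_K(S_n)-\Sigma\|\le C\|\Sigma\|\delta(K).$$
Multiplying by $\|\Omega\|$ gives the first bound.

For tapering, $k\ge K$ implies $\omega_k\circ\Sigma=\Sigma$. Let $\ell_*$ be the largest power of two not exceeding $k$. Since $\tau_1$ is the unit mass at zero,
$$\omega_k=\tau_{\ell_*}*(\omega_k*\tau_{\ell_*})+\sum_{\ell=1,2,4,\dots,\ell_*/2}(\tau_\ell+\tau_{2\ell})*h_\ell,\qquad h_\ell=\omega_k*(\tau_\ell-\tau_{2\ell}).$$
The function $\omega_k$ is $1/k$-Lipschitz and is affine away from $\pm k$ and $\pm2k$. Each $\tau_\ell$ is even and has total mass one. Thus $h_\ell$ vanishes at distance $2\ell$ or more from those four points, and it satisfies $|h_\ell|\le3\ell/k$ and $|\nabla h_\ell|\le2/k$. Consequently,
$$\|h_\ell\|_2^2\le C\ell^3/k^2,\qquad\|\nabla h_\ell\|_2^2\le C\ell/k^2 .$$
The same two bounds hold for $\omega_k*\tau_{\ell_*}$, with $\ell=\ell_*$. Apply Lemma 3.3 and (3.1) to each term. On $\mathcal E$,
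$$\rho(\omega_k\circ S_n,\Sigma)\le C\sum_{\ell=1,2,4,\dots,\ell_*}\frac\ell k\Big(1+\kappa\min\Big\{1,\frac{K^2}{\ell^2}\Big\}\Big)\delta(\ell)\le C\Big\{\delta(k)+\frac{\kappa K}k\delta(K)\Big\}.$$
The last step uses $\delta(\ell)\le\delta(K)\max\{1,\sqrt{\ell/K}\}$ and sums geometric series. For $k=\lceil K\kappa^{2/3}\rceil$, both terms are at most $C\kappa^{1/3}\delta(K)$. □

### 3.3 The Proof of Theorem 2.3

*Proof.* Work on $\mathcal E$. If $\ell=p$, then $\hat\Sigma_\ell=S_n$, and Lemma 3.2 gives the first assertion. If $K_*\le\ell<p$, then $\ell\ge K\sqrt\kappa$. The weights equal one on the band of $\Sigma$, so
$$\hat\Sigma_\ell-\Sigma=(\tau_\ell*\omega_{2\ell})\circ(S_n-\Sigma).$$
By (3.1),
$$N(\tau_\ell)^2\le5/\ell,\qquad N(\omega_{2\ell})^2\le10\ell. \tag{3.3}$$
Lemma 3.3 now gives the first assertion and fixes $C_0$.

For $\ell'\in\mathcal G$ with $\ell'\ge K_*$, we have $\Sigma/2\preceq\hat\Sigma_{\ell'}\preceq3\Sigma/2$. Hence
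$$\pm(\hat\Sigma_{K_*}-\hat\Sigma_{\ell'})\preceq2x_{\ell'}\Sigma\preceq4x_{\ell'}\hat\Sigma_{\ell'}.$$
Thus $K_*$ satisfies (2.2), and $\hat\ell\le K_*$. Applying (2.2) to $\hat\ell$ with $\ell'=K_*$ gives
$$\pm(\hat\Sigma_{\hat\ell}-\Sigma)\preceq4x_{K_*}\hat\Sigma_{K_*}+x_{K_*}\Sigma\preceq7x_{K_*}\Sigma .$$
Since $7x_{K_*}\le1/2$, the remaining assertions follow from (2.1). □

### 3.4 The Proof of Theorem 2.4

*Proof.* We use the Schur complement formula
$$x_W^\top\Sigma_{WW}^{-1}x_W=\min\{\|y\|_\Omega^2:\ y_W=x_W\}. \tag{3.4}$$
In particular, its left side increases with $W$ and is at most $\|\Omega\|\|x_W\|^2$.

*Step 1. Decomposition.* Let $\mathbb X$ be the $n\times p$ data matrix, and let $\mathcal F_j$ be generated by its first $j$ columns. For $k\ge K$, the population regression of coordinate $j$ on $N_j$ equals its regression on all predecessors. Its residual vector is therefore $d_j^{1/2}\xi_j$, where $\xi_j\sim N(0,I_n)$ is independent of $\mathcal F_{j-1}$. Put
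$$r_j=(\mathbb X_{N_j}^\top\mathbb X_{N_j})^{-1}\mathbb X_{N_j}^\top\xi_j .$$
Let $R$ be the $p\times p$ matrix whose $j$th row is $r_j^\top$, extended by zeros. With $G=D^{-1/2}T$, we have $\hat T=D^{1/2}(G-R)$. Thus
$$\Omega=G^\top G,\qquad\hat\Omega_k=(G-R)^\top D\hat D^{-1}(G-R). \tag{3.5}$$
The numbers $\hat d_j$ and $d_j$ are the minima of the quadratic forms of $S_n$ and $\Sigma$ over the same set of vectors supported on $N_j\cup\{j\}$. On $\mathcal E$, if $\delta(k)\le c$, it follows that
$$\|D\hat D^{-1}-I\|\le C\delta(k). \tag{3.6}$$

*Step 2. A bound on one window.* Fix $k\le\ell\le p$ with $\delta(\ell)\le c$. Partition the rows into consecutive intervals $I$ of length $\ell$, the last possibly shorter. Let $W=W(I)$ consist of $I$ and its at most $\ell$ nearest predecessors. Define
$$\tilde r_j=r_j\,\mathrm I\{(S_n)_{N_jN_j}\succeq\Sigma_{N_jN_j}/2\}.$$
The indicator is $\mathcal F_{j-1}$-measurable and equals one on $\mathcal E$.

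Fix $x\in\mathbb R^W$ with $x^\top\Sigma_{WW}^{-1}x=1$, and let $j\in I$. Given $\mathcal F_{j-1}$, the variable $\tilde r_j^\top x_{N_j}$ is centered Gaussian. By (3.4), its variance is at most
$$\frac2n\,x_{N_j}^\top\Sigma_{N_jN_j}^{-1}x_{N_j}\le\frac2n .$$
For a unit vector $u\in\mathbb R^I$, successive conditioning gives
$$E\exp\Big(\lambda\sum_{j\in I}u_j\tilde r_j^\top x_{N_j}\Big)\le e^{\lambda^2/n}\quad\text{for all }\lambda\in\mathbb R.$$
Take nets for $u$ and for $\Sigma_{WW}^{-1/2}x$, with at most $9^{3\ell}$ pairs of points. Then take a union bound over the at most $p^3$ triples $(k,\ell,I)$. Outside an event of probability $p^{-4}$, and on $\mathcal E$, we get $\|R_{IW}\Sigma_{WW}^{1/2}\|\le C\delta(\ell)$ for all of them. Hence
$$\|Rx\|^2\le C\delta(\ell)^2\sum_Ix_W^\top\Sigma_{WW}^{-1}x_W\quad\text{for all }x\in\mathbb R^p. \tag{3.7}$$

*Step 3. Summing the windows.* For (i), take $\ell=k$. Each coordinate belongs to at most two windows, so the sum in (3.7) is at most $2\|\Omega\|\|x\|^2$. Thus $\|R\|\le C\|\Omega\|^{1/2}\delta(k)$. Together with (3.5) and (3.6), this proves (i).

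For (ii), take $\ell=K_*$. We claim that
$$\sum_Ix_W^\top\Sigma_{WW}^{-1}x_W\le10\|x\|_\Omega^2. \tag{3.8}$$
If $\ell=p$, there is one window and this is immediate. Otherwise $\ell\ge K\sqrt\kappa$. Define $H_s$ from $h=\omega_{2\ell}$. For each of the $\ell$ integers $s$ with $\min I\le s<\min I+\ell$, the vector $H_sx$ agrees with $x$ on $W(I)$. These ranges of $s$ are disjoint for different $I$. Averaging (3.4) over each range, and applying Lemma 3.1 to $\Omega$ together with (3.3), gives
$$\sum_Ix_W^\top\Sigma_{WW}^{-1}x_W\le\frac1\ell\sum_s\|H_sx\|_\Omega^2\le10\|x\|_\Omega^2 .$$
This proves (3.8).

Now (3.7) yields $\|Rx\|\le C\delta(K_*)\|Gx\|$ for all $x$. By (3.5) and (3.6), $\rho(\hat\Omega_k,\Omega)\le C\delta(K_*)$. The bound for the inverse follows from (2.1). □

### 3.5 The Proof of Theorem 2.5

*Proof.* Let $\sigma_i^2$ be the variance of coordinate $i$, and let $\varrho_l$ be the correlation of coordinates $l$ and $l+1$. Let $\hat\sigma_i^2$ and $\hat\varrho_l$ be the same quantities computed from $S_n$. The true and fitted distributions are both Markov chains. Hence, for $i\le j$,
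$$\Sigma_{ij}=\sigma_i\sigma_j\prod_{l=i}^{j-1}\varrho_l,\qquad(\hat\Omega_1^{-1})_{ij}=\hat\sigma_i\hat\sigma_j\prod_{l=i}^{j-1}\hat\varrho_l .$$

Write $\eta=\delta(1)$. On $\mathcal E$, every adjacent $2\times2$ block of $S_n$ has relative error $O(\eta)$. Therefore $\hat\sigma_i/\sigma_i=1+O(\eta)$ and $\hat\varrho_l-\varrho_l=O(\eta)$. Taking determinants also gives
$$1-\hat\varrho_l^2=(1+O(\eta))(1-\varrho_l^2).$$
Put $a_l=1-|\varrho_l|$. Use the determinant estimate when $|\varrho_l|\ge1/2$, and the direct estimate otherwise. For small $\eta$, this gives
$$|\hat\varrho_l-\varrho_l|\le C\eta a_l,\qquad\max\{|\hat\varrho_l|,|\varrho_l|\}\le e^{-a_l/2}.$$
Let $t_i=\sum_{l<i}a_l$. Telescoping the products yields
$$|(\hat\Omega_1^{-1}-\Sigma)_{ij}|\le C\eta\,\sigma_i\sigma_j(1+|t_i-t_j|)e^{-|t_i-t_j|/2}\le C\eta\,\sigma_i\sigma_je^{-|t_i-t_j|/4}.$$

Group the indices by the value of $\lfloor2t_i\rfloor$. Within a group, every correlation has absolute value at least $1/2$, because $\prod(1-a_l)\ge1-\sum a_l$. After changing the signs of some coordinates, these correlations are all positive. Testing $\Sigma$ on the vector $(\sigma_i)$ restricted to the group shows that the sum of $\sigma_i^2$ over the group is at most $2\|\Sigma\|$.

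The block of $\hat\Omega_1^{-1}-\Sigma$ between groups $b$ and $b'$ therefore has Frobenius norm at most $C\eta\|\Sigma\|e^{-|b-b'|/8}$. Summing over block diagonals proves the theorem. □
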